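\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\def\p{\mathbb{P}}
\def\LA{\mathcal{L}(A)}
\def\erm{\mathrm{e}}
\DeclareMathOperator{\CW}{CW}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title{Condorcet Voting without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized voting rule is $\alpha$-p-Condorcet if the Condorcet winner is always at least $\alpha$ times as likely to be elected as any other alternative. Under $\epsilon$-differential privacy with a trusted curator, the optimal $\alpha$ is known to be $\erm^\epsilon$. We study the local model, where nobody is trusted with the votes. For $n$ voters, any fixed number $m\ge3$ of alternatives, and any fixed $\epsilon>0$, we prove that the optimal $\alpha$ is $1+n^{-\Theta(\log n)}$. With two alternatives, in contrast, $1+\Omega(1/n)$ is achievable. More generally, for large $n$, $3\le m\le n^{1/30}$, and $1/n\le\epsilon\le\frac14\ln n$, the optimal $\alpha-1$ lies between $\exp(-O(m\log m\log^2n))$ and $\exp(-\Omega(m\log^2n))$. The impossibility covers fully interactive protocols with pure local privacy and assumes no other axiom. The construction is non-interactive, and it also elects the Condorcet winner with high probability when the winner's margins are large.
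\end{abstract}

\section{Introduction}

The outcome of an election can reveal how an individual voted. {\em Differential privacy (DP)}~\cite{DMNS} limits this leakage by making the outcome random, and the classical axioms of voting must then be restated for lotteries. Li, Liu, Xia, Cao, and Wang~\cite{LLXCW} did so for the Condorcet criterion. They call a rule {\em p-Condorcet} if the Condorcet winner, whenever there is one, is a most likely outcome. They call it {\em $\alpha$-p-Condorcet} if the Condorcet winner leads every rival by a factor of at least $\alpha$. They showed that applying randomized response to the edges of the majority graph gives a private rule with a constant $\alpha>1$, and that $\epsilon$-DP forces $\alpha\le\erm^\epsilon$. The same authors later attained $\erm^\epsilon$~\cite{LLXCW2}.

Both rules rely on a curator who sees every vote and computes the exact majority graph before any noise is added. When the concern is that the organizer may misuse the votes, one needs {\em local differential privacy (LDP)}~\cite{Warner,KLNRS}, in which every voter randomizes her own messages. A locally private count has an error of order $\sqrt n$, so a narrow Condorcet winner cannot be identified reliably. The p-Condorcet axiom does not ask for identification, however. It only asks that the lottery lean the right way. This raises the following question.
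\begin{center}
{\em How strongly can a voting rule favor the Condorcet winner when there is no trusted curator?}
\end{center}

\paragraph{Our contributions.} Let $\alpha^*(m,n,\epsilon)$ be the supremum of the $\alpha$ for which some $\epsilon$-LDP rule with $m$ alternatives and $n$ voters is $\alpha$-p-Condorcet. For fixed $m$ and $\epsilon$, the size of the noise suggests that $\alpha^*-1$ should be about $1/\sqrt n$. With three or more alternatives this guess is wrong by more than any polynomial factor.

First, we show that $\alpha^*>1$. For $\epsilon\ge1/n$ we give a non-interactive rule with $\alpha-1\ge\exp(-O(m\log m\log^2n))$ (Theorem~\ref{thm: rule}). For fixed $m$ and $\epsilon$, this rule also elects the Condorcet winner with probability at least $1-1/n$ once the winner's margins reach a threshold of order $\sqrt n\log n$.

Second, and this is our main result, we show that such a small advantage is unavoidable. For large $n$, $3\le m\le n^{1/30}$, and $\epsilon\le\frac14\ln n$, every $\epsilon$-LDP rule that is $\alpha$-p-Condorcet has $\alpha-1\le\exp(-\Omega(m\log^2n))$, however many rounds of interaction it uses (Theorem~\ref{thm: main}). The two exponents match up to a constant for every fixed $m\ge3$, and up to a factor $O(\log m)$ in general. The effect is not caused by noise alone: a plurality winner, or a Condorcet winner among two alternatives, can be given an inverse-polynomial lead (Proposition~\ref{prop: plurality}). Table~\ref{tab: summary} collects the results.

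\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Model & Achievable $\alpha-1$ & Upper bound on $\alpha-1$\\
\midrule
Central \cite{LLXCW,LLXCW2} & $\erm^\epsilon-1$ & $\erm^\epsilon-1$\\
Local, $m=2$ & $\tanh(\epsilon/2)/n$ & not studied here\\
Local, fixed $m\ge3$ and $\epsilon$ & $n^{-O(\log n)}$ & $n^{-\Omega(\log n)}$\\
Local, $3\le m\le n^{1/30}$ & $\exp(-O(m\log m\log^2n))$ & $\exp(-\Omega(m\log^2n))$\\
\bottomrule
\end{tabular}
\caption{The level of p-Condorcet that is compatible with privacy budget $\epsilon$. The central upper bound is for odd $n$. The last two rows are for large $n$, and the last row assumes $1/n\le\epsilon\le\frac14\ln n$.}
\label{tab: summary}
\end{table}

\paragraph{Related work and discussions.}
Yan et al.~\cite{YLL} studied the accuracy of rank aggregation under LDP. Hillebrand et al.~\cite{HMSV} bounded the margin of victory that central and local mechanisms need in order to report the winner with high probability, for several rules including Condorcet's. Their margin thresholds are better than ours, but their guarantees do not concern elections below the threshold, and those are the hard ones for p-Condorcet. We know of no earlier bound on $\alpha$ for the local model other than the central bound $\erm^\epsilon$, and of no earlier local rule with $\alpha>1$ for $m\ge3$.

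Our results are closely related to the sign-representation of Boolean functions by polynomials. Beigel, Reingold, and Spielman~\cite{BRS} used Newman's rational approximation~\cite{Newman} to represent an intersection of majorities in logarithmic degree. The scores in our mechanism are a variant of their construction. For two majorities, Minsky and Papert~\cite{MP} proved that the degree is unbounded, O'Donnell and Servedio~\cite{OS} proved $\Omega(\log n/\log\log n)$, and Sherstov~\cite{Sherstov} proved the tight bound $\Omega(\log n)$. These lower bounds do not apply directly to our problem. The axiom only compares probabilities, it is silent when there is no Condorcet winner, and the probabilities of an LDP rule may have degree $n$. We therefore argue directly, and also obtain the factor $m$ in the exponent.

The proof uses several known tools. These are the optimality of randomized response for one-bit inputs, due to Kairouz, Oh, and Viswanath~\cite{KOV}; McGarvey's construction of profiles~\cite{McGarvey}; symmetrization~\cite{MP}; Markov's inequality on a grid~\cite{EZ}; and the selection of a dominant term of a power series, as in Wiman--Valiron theory~\cite{Hayman}. In statistics, the related observation that smoothness can force an unbiased procedure to be trivial goes back to Lehmann~\cite{Lehmann}.

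\section{Preliminaries}

There are $n$ voters and a set $A=\{a_1,\ldots,a_m\}$ of alternatives, and $M=\binom m2$ is the number of pairs of alternatives. A {\em profile} $P\in\LA^n$ gives each voter $j$ a linear order $\succ_j$ on $A$. Put $x_j[a,b]=1$ if $a\succ_jb$, and $x_j[a,b]=-1$ if $b\succ_ja$. The {\em majority margin} of $a$ over $b$ is $w_P[a,b]=\sum_jx_j[a,b]$. We write $a=\CW(P)$, and call $a$ the {\em Condorcet winner}, if $w_P[a,b]>0$ for all $b\ne a$. A {\em voting rule} $r$ maps profiles to lotteries on $A$, and $r_a(P)$ is the probability that it gives to $a$. We write $[R]=\{1,\ldots,R\}$.

\begin{definition}[\bf\boldmath $\alpha$-p-Condorcet \cite{LLXCW}]
A rule $r$ is $\alpha$-p-Condorcet if $r_a(P)\ge\alpha\cdot r_b(P)$ whenever $a=\CW(P)$ and $b\ne a$. It is p-Condorcet if this holds with $\alpha=1$.
\end{definition}

In a {\em local protocol}, the voters and an aggregator exchange public messages for any number of rounds. A voter's message depends only on her vote, her private coins, and the transcript so far. The aggregator's messages, which include the public coins and finally the winner, depend only on its coins and the transcript so far. Since the parties' coins are independent, the probability of a transcript $z$ factors as
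\begin{equation}\label{eq: rectangle}
\p[z\mid P]=q_0(z)\prod_{j=1}^nq_j(z,\succ_j)
\end{equation}
with nonnegative functions $q_j$. We take the set of transcripts to be countable. For continuous messages, probabilities become densities and sums become integrals.

\begin{definition}[\bf Local differential privacy]
A rule is $\epsilon$-LDP if it is computed by a local protocol with $\p[z\mid P]\le\erm^\epsilon\cdot\p[z\mid P']$ for all transcripts $z$ and all profiles $P,P'$ that differ in one vote.
\end{definition}

A protocol is {\em non-interactive} if the voters' messages depend on the public coins but not on each other. {\em Randomized response} with budget $\epsilon$ reports a sign $\xi\in\{\pm1\}$ correctly with probability $\erm^\epsilon/(1+\erm^\epsilon)$ and flips it otherwise. The report has mean $\tau\xi$, where $\tau=(\erm^\epsilon-1)/(\erm^\epsilon+1)=\tanh(\epsilon/2)$.

\section{A Locally Private Condorcet Method}

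In this section, we construct an LDP rule that strictly favors the Condorcet winner in every profile that has one. For comparison, we start with the plurality winner, for which a single voter is enough.

\begin{proposition}\label{prop: plurality}
There is an $\epsilon$-LDP rule under which a unique plurality winner is at least $1+\frac{\erm^\epsilon-1}{n(\erm^\epsilon+m-1)}$ times as likely as any other alternative. In particular, $\alpha^*(2,n,\epsilon)\ge1+\tau/n$.
\end{proposition}

\begin{proof}
A uniformly random voter announces the winner. She names her favorite with probability $\erm^\epsilon/(\erm^\epsilon+m-1)$ and each other alternative with probability $1/(\erm^\epsilon+m-1)$. Each first place adds $\frac{\erm^\epsilon-1}{n(\erm^\epsilon+m-1)}$ to the probability of an alternative. Since probabilities are at most $1$, this additive lead implies the stated ratio. For $m=2$, a Condorcet winner is a unique plurality winner.
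\end{proof}

For the Condorcet winner, we replace the plurality score by a polynomial in the margins. Let $n,m\ge2$, $J=\lfloor\log_2n\rfloor$, and $\ell=\lceil\log_9m\rceil$. Following \cite{Newman,BRS}, define
\begin{align*}
G(x)&=\prod_{i=0}^J(2^i+x)^{2\ell},\\
H_a(P)&=\prod_{b\ne a}G(w_P[a,b])-\sum_{b\ne a}G(-w_P[a,b])\prod_{c\ne a,b}G(w_P[a,c]).
\end{align*}

\begin{lemma}\label{lem: score}
If $a=\CW(P)$, then $H_a(P)\ge1$ and $H_b(P)\le0$ for all $b\ne a$.
\end{lemma}

\begin{proof}
For $x\in[n]$, each ratio $|2^i-x|/(2^i+x)$ is at most $1$, and the one with $2^i\le x<2^{i+1}$ is at most $1/3$. Hence $0\le G(-x)\le9^{-\ell}G(x)\le G(x)/m$. All margins of $a$ are positive, so $H_a(P)\ge\frac1m\prod_{b\ne a}G(w_P[a,b])>0$. As $H_a(P)$ is an integer, it is at least $1$.

For $b\ne a$ we have $G(-w_P[b,a])\ge G(w_P[b,a])$. So in $H_b(P)$ the subtracted product indexed by $a$ is at least the leading product, and the other subtracted products are nonnegative.
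\end{proof}

Each of the $m$ products in $H_a$ has $D=2\ell(J+1)(m-1)$ factors of the form $2^i\pm w_P[a,b]$. Write such a factor as a sum of $2^i$ ones and the $n$ signs $\pm x_j[a,b]$, and multiply out without collecting terms. Then $H_a$ is a sum of
\[
W=m\cdot G(n)^{m-1}\le m(2n)^D
\]
{\em terms}. After grouping signs by voter, each term has the form $\sigma\prod_{j\in I}\xi_j$. Here $\sigma\in\{\pm1\}$ is a constant, $I$ is a set of at most $D$ voters, and $\xi_j\in\{\pm1\}$ depends only on $\succ_j$. A uniformly random term is easy to sample: choose one of the $m$ products, and then one summand from each of its factors. Set
\[
\kappa=\tanh(\epsilon/4),\qquad g=\frac{\kappa^D}{m^3(2n)^D},\qquad\beta=\frac g{4m},\qquad T=\frac M\kappa\sqrt{2n\ln(1/\beta)}.
\]

\begin{mechanism}[Local Condorcet Method]\label{mech: lcm}
Every report below uses randomized response with budget $\epsilon/2$, and all random choices are independent.
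\begin{enumerate}
\item Assign each voter a uniformly random pair $\{a,b\}$, and let her report her comparison of $a$ and $b$. Let $\hat w[a,b]=-\hat w[b,a]$ be $M/\kappa$ times the sum of the reported values of $x_j[a,b]$.
\item Draw a uniformly random $a\in A$ and a uniformly random term $\sigma\prod_{j\in I}\xi_j$ of $H_a$. Each voter $j\in I$ sends a report $\tilde\xi_j$ of $\xi_j$. Let $Z=\sigma\kappa^{D-|I|}\prod_{j\in I}\tilde\xi_j\in[-1,1]$. Draw a {\em fallback}, which is $a$ with probability $\frac1m(1+Z)$ and each other alternative with probability $\frac1m\big(1-\frac Z{m-1}\big)$.
\item Say that $c$ {\em passes} if $\hat w[c,b]\ge T$ for all $b\ne c$. At most one alternative passes. Elect it if there is one, and elect the fallback otherwise.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm: rule}
For all $n,m\ge2$ and $\epsilon>0$, Mechanism~\ref{mech: lcm} is non-interactive, $\epsilon$-LDP, and $(1+g/2)$-p-Condorcet. If all margins of the Condorcet winner are at least $2T$, it is elected with probability at least $1-1/n$. If $\epsilon\ge1/n$, then
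\[
g\ge\exp\big(-O(m\log m\log^2n)\big)\qquad\text{and}\qquad T=O\Big(\frac{m^{5/2}\sqrt{n\log m}\,\log n}{\min\{\epsilon,1\}}\Big).
\]
\end{theorem}

\begin{proof}
All questions are fixed by public coins, and each voter answers at most two of them with budget $\epsilon/2$ each. This proves the first two claims.

Let $z_c=\kappa^DH_c(P)/W$, and let $\bar z$ be the mean of the $z_c$. Given that $c$ is drawn in Step 2, the expectation of $Z$ is $z_c$. So the fallback is $b$ with probability
\[
\frac1m+\frac1{m^2}\Big(z_b-\frac1{m-1}\sum_{c\ne b}z_c\Big)=\frac1m+\frac{z_b-\bar z}{m(m-1)}.
\]
Now let $a=\CW(P)$ and $b\ne a$. By Lemma~\ref{lem: score}, the probability that the fallback is $a$ exceeds the probability that it is $b$ by at least $\kappa^D/(m^2W)\ge g$.

The estimate $\hat w[b,a]$ is a sum of $n$ independent variables in $[-M/\kappa,M/\kappa]$, and its mean is $w_P[b,a]$. By Hoeffding's inequality, it exceeds its mean by $T$ or more with probability at most $\beta$. Since $w_P[b,a]<0$, each $b\ne a$ passes with probability at most $\beta$. Let $\pi_a$ be the probability that $a$ passes and $\pi_0$ the probability that nobody passes, so that $\pi_a+\pi_0\ge1-m\beta$. Steps 1 and 2 are independent, and therefore
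\[
r_a(P)-r_b(P)\ge\pi_a-\beta+\pi_0g\ge g(1-m\beta)-\beta\ge g/2.
\]
As $r_b(P)\le1$, the rule is $(1+g/2)$-p-Condorcet. If all margins of $a$ are at least $2T$, the same tail bound shows that $a$ fails to pass with probability at most $m\beta\le1/n$.

Finally, $\kappa=\Theta(\min\{\epsilon,1\})$ and $D=O(m\log m\log n)$. For $\epsilon\ge1/n$ we get $\ln(1/g)=D\ln(2n/\kappa)+3\ln m=O(m\log m\log^2n)$, and the bound on $T$ follows.
\end{proof}

\section{Condorcet-Privacy Tradeoff in the Local Model}

In this section, we prove that no local protocol does much better than Mechanism~\ref{mech: lcm}. We first approximate the winning probabilities of an LDP rule by polynomials of low degree in the margins. We then show that polynomials which put the Condorcet winner first must grow very fast as the margins grow. Since probabilities are bounded by $1$, the Condorcet winner's lead must be tiny when the margins are small.

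We begin with a form of the theorem of Kairouz et al.~\cite{KOV}, and include its short proof.

\begin{lemma}\label{lem: rr}
Let $r$ be $\epsilon$-LDP and $a\in A$. Restrict each voter $j$ in a set $V$ to two votes, encoded by $x_j\in\{\pm1\}$, and fix all other votes. Then
\[
r_a(x)=\sum_{S\subseteq V}\tau^{|S|}\hat f(S)\prod_{j\in S}x_j,\qquad\text{where}\quad\sum_{S\subseteq V}\hat f(S)^2\le1.
\]
\end{lemma}

\begin{proof}
By privacy, a transcript that is possible for one $x$ is possible for all $x$. By~\eqref{eq: rectangle}, its probability can be written as $\pi(z)\prod_{j\in V}(1+\theta_j(z)x_j)$ with $\pi(z)>0$ and $\sum_z\pi(z)=1$. Privacy gives $\erm^{-\epsilon}\le\frac{1+\theta_j(z)}{1-\theta_j(z)}\le\erm^\epsilon$, that is, $|\theta_j(z)|\le\tau$.

These multilinear polynomials sum to $1$ on $\{\pm1\}^V$, and hence on all of $\mathbb R^V$. They are nonnegative on $[-1/\tau,1/\tau]^V$. The multilinear extension of $r_a$ is the sum of those whose transcript elects $a$. So $f(u)=r_a(u/\tau)$ lies in $[0,1]$ for all $u\in\{\pm1\}^V$. The Fourier expansion of $f$ and Parseval's identity give the claim.
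\end{proof}

Next we fix a family of profiles. A {\em margin vector} $y$ has one coordinate $y_e=y[a_i,a_j]=-y[a_j,a_i]$ for each pair $e=\{a_i,a_j\}$ with $i<j$. Let $h=2\lfloor n/(4M)\rfloor$, and assume $h\ge2$. For each pair $e$, take two rankings $\succ_e^+$ and $\succ_e^-$ that differ only in the order of their top two alternatives $a_i,a_j$, with $a_i$ first in $\succ_e^+$. Reserve $2h$ voters for $e$:
\begin{itemize}
\item a set $V_e$ of $h$ voters, each voting $\succ_e^+$ (encoded by $+1$) or $\succ_e^-$ (encoded by $-1$);
\item $h/2$ voters with the reverse of $\succ_e^+$, and $h/2$ voters with the reverse of $\succ_e^-$.
\end{itemize}
The remaining voters cast fixed votes in mutually reversed pairs, with at most one voter left over.

For an integer margin vector $y$ with $\|y\|_\infty\le h/2$, let $\mathcal P(y)$ be the set of these profiles in which exactly $h/2+y_e$ voters of $V_e$ vote $\succ_e^+$, for every $e$. The voters reserved for $e$ contribute $2y_e$ to the margin of $e$ and nothing to other margins. Hence $|w_P[a,b]-2y[a,b]|\le1$ for $P\in\mathcal P(y)$. In particular,
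\begin{equation}\label{eq: cw}
\text{if $y[a,b]>0$ for all $b\ne a$, then $a=\CW(P)$ for every $P\in\mathcal P(y)$.}
\end{equation}
Let $p_a(y)$ be the average of $r_a(P)$ over $P\in\mathcal P(y)$, and put $\rho=\sqrt h/(\erm^\epsilon-1)$.

\begin{lemma}\label{lem: approx}
Let $r$ be $\epsilon$-LDP, let $d\ge1$ be an integer, and let $R\le\min\{h,\rho\}/2$. For each $a\in A$ there is a real polynomial $Q_a$ of total degree at most $d$ such that $|Q_a(y)-p_a(y)|\le n^M2^{-d}$ for all integer $y$ with $\|y\|_\infty\le R$.
\end{lemma}

\begin{proof}
Let $E_k$ be the $k$-th elementary symmetric polynomial in $h$ signs. It satisfies $E_1E_k=(k+1)E_{k+1}+(h-k+1)E_{k-1}$. So if the signs sum to $2t$, then $E_k=\binom hk^{1/2}\phi_k(t)$, where the normalized Krawtchouk polynomials $\phi_0,\ldots,\phi_h$ are defined by $\phi_{-1}=0$, $\phi_0=1$, and
\[
2t\,\phi_k(t)=\nu_{k+1}\phi_{k+1}(t)+\nu_k\phi_{k-1}(t),\qquad\nu_k=\sqrt{k(h-k+1)}.
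\]
For $1\le k\le h$ we have $\nu_k\ge\sqrt h$. Thus, for complex $t$, passing from $k$ to $k+1$ multiplies $\max\{|\phi_k(t)|,|\phi_{k-1}(t)|\}$ by at most
\[
\big(1+2|t|/\sqrt h\big)\max\{1,\nu_k/\nu_{k+1}\}.
\]
The sequence $\nu_k$ first increases and then decreases, so the product of the last factors over $0\le k<h$ is $(\max_k\nu_k)/\nu_h\le\sqrt h$. Also $1+2\rho/\sqrt h=1/\tau$. Therefore
\begin{equation}\label{eq: kraw}
\tau^k|\phi_k(t)|\le\sqrt h\qquad\text{for all $0\le k\le h$ and $|t|\le\rho$.}
\end{equation}

Apply Lemma~\ref{lem: rr} with $V=\bigcup_eV_e$, and average over $\mathcal P(y)$. By symmetry, a product of $k$ distinct signs from $V_e$ has average $\binom hk^{-1/2}\phi_k(y_e)$, and different sets $V_e$ are independent. Writing $k_e=|S\cap V_e|$, we obtain
\[
p_a(y)=\sum_{S\subseteq V}\hat f(S)\prod_e\tau^{k_e}\binom h{k_e}^{-1/2}\phi_{k_e}(y_e).
\]
This extends $p_a$ to a real polynomial. For complex $y$ with $\|y\|_\infty\le\rho$, the Cauchy--Schwarz inequality and~\eqref{eq: kraw} give
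\[
|p_a(y)|^2\le\prod_e\sum_{k=0}^h\tau^{2k}|\phi_k(y_e)|^2\le\big(h(h+1)\big)^M\le n^{2M}.
\]
If $\|y\|_\infty\le R\le\rho/2$, then $t\mapsto p_a(ty)$ is bounded by $n^M$ on the disc $|t|\le2$. By Cauchy's estimate, the homogeneous part of $p_a$ of degree $j$ has absolute value at most $n^M2^{-j}$ at $y$. Let $Q_a$ be the sum of the parts of degree at most $d$.
\end{proof}

The next three statements concern polynomials only. Fix integers $d,L\ge1$, and put
\[
s=2^{10L},\qquad R=16d^2s^3.
\]
For a univariate polynomial $f(x)=\sum_kf_kx^k$, let $\|f\|=\max_k|f_k|s^k$.

\begin{definition}[\bf\boldmath $\delta$-Condorcet family]
Let $\delta\ge0$. Real polynomials $(Q_a)_{a\in A}$ of total degree at most $d$ in the margin vector form a $\delta$-Condorcet family if the following holds for every integer $y$ with $\|y\|_\infty\le R$. If $y[a,b]>0$ for all $b\ne a$, then $Q_a(y)\ge Q_b(y)-\delta$ for all $b$.
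\end{definition}

\begin{lemma}\label{lem: markov}
If a real univariate polynomial $f$ has degree at most $d$ and $|f|\le F$ on $[R]$, then $|f_k|\le2F(8s^3)^{-k}$ for all $k$. In particular, $|f(-1)|\le4F$ and $\|f\|\le2F$.
\end{lemma}

\begin{proof}
Let $F'$ be the maximum of $|f|$ on the interval $[0,R]$. Markov's inequality states that $|f'|\le(2d^2/R)F'$ on this interval, and $2d^2/R=(8s^3)^{-1}$. Every point of the interval is within distance $1$ of $[R]$, so $F'\le F+F'/2$, that is, $F'\le2F$. Applying Markov's inequality $k$ times gives $|f_k|\le|f^{(k)}(0)|\le2F(8s^3)^{-k}$.
\end{proof}

The following lemma is the core of the proof, and it is where a third alternative is needed. It says that a $\delta$-Condorcet family is far flatter at small margins than at large ones.

\begin{lemma}\label{lem: triangle}
Let $q$ be a $\delta$-Condorcet family on three alternatives. For a labeling $a,b,c$ of these alternatives, let $q_{ab}^{u,u'}(x)$ be the value of $q_a-q_b$ at $y[a,b]=x$, $y[a,c]=u$, $y[b,c]=u'$. Suppose that $\|q_{ab}^{u,u'}\|\le F$ for every labeling and all $u,u'\in[R]$. Then, for every labeling,
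\[
\|q_{ab}^{1,1}\|\le96\,s^{-L-2}F+6s^L\delta.
\]
\end{lemma}

\begin{proof}
Write $q(y)=\sum_k\gamma_ky^k$. Here $k=(k_{ab},k_{ac},k_{bc})$ lists the exponents of the three margins, $|k|$ is their sum, and $\gamma_k\in\mathbb R^3$ has one entry per alternative. Reversing the orientation of a pair only changes the signs of some $\gamma_k$. For $v\in\mathbb R^3$, let $\osc(v)=\max v-\min v$, which is a seminorm. Let $B=\{0,\ldots,L\}^3$.

First, we bound the terms outside $B$. The coefficient of $x^{k_{ab}}$ in $q_{ab}^{u,u'}$ is a polynomial in $(u,u')$, bounded by $Fs^{-k_{ab}}$ on $[R]^2$. Applying Lemma~\ref{lem: markov} in $u$ and then in $u'$ gives
\[
|\gamma_k(a)-\gamma_k(b)|\,s^{|k|}\le4F(8s^2)^{-k_{ac}-k_{bc}}
\]
for every labeling. Let $j$ be the largest entry of $k$, and label the alternatives so that $j=k_{ac}$. The bounds for the pairs $\{a,b\}$ and $\{b,c\}$ are then both at most $4F(8s^2)^{-j}$, so $\osc(\gamma_k)s^{|k|}\le8F(8s^2)^{-j}$. At most $(j+1)^3\le8^j$ indices have largest entry $j$. Hence
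\begin{equation}\label{eq: tail}
\zeta:=\sum_{k\notin B}\osc(\gamma_k)s^{|k|}\le8F\sum_{j>L}s^{-2j}\le16Fs^{-2L-2}.
\end{equation}

Next, we find points at which a single term from $B$ dominates. Choose $k^*\in B$ to maximize $\osc(\gamma_k)\,32^{\langle k,k\rangle}$, and call the maximum $\mu$. Consider the integer vectors $y$ with $|y_e|=32^{2k^*_e}\le s$ for all three pairs $e$. At these points the term $k^*$ equals $\chi(y)v$, where $\chi(y)=\prod_e\sgn(y_e)^{k_e^*}$ and $v$ is a fixed vector with
\[
\omega:=\osc(v)=\mu\cdot32^{\langle k^*,k^*\rangle}\ge\mu.
\]
For any other $k\in B$,
\[
\osc(\gamma_ky^k)\le\mu\cdot32^{2\langle k,k^*\rangle-\langle k,k\rangle}=\omega\cdot32^{-\langle k-k^*,\,k-k^*\rangle}.
\]
Since $\sum_{j\in\mathbb Z}32^{-j^2}\le33/31$ and $(33/31)^3-1<1/4$, it follows that
\[
\osc\big(q(y)-\chi(y)v\big)\le\omega/4+\zeta.
\]

Now take any ranking of the three alternatives, and choose the signs of $y$ to agree with it. By the $\delta$-Condorcet property, the entry of $\chi(y)v$ that belongs to the top alternative is within $\eta=\omega/4+\zeta+\delta$ of the largest entry. There are two cases.
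\begin{itemize}
\item All entries of $k^*$ are even. Then $\chi=1$. Every alternative is the top of some ranking, so $\omega\le\eta$.
\item Some entry is odd, say $k^*_{bc}$. The rankings $a\succ b\succ c$ and $a\succ c\succ b$ then give opposite values of $\chi$. So $v(a)$ is within $\eta$ of both $\max v$ and $\min v$, and $\omega\le2\eta$.
\end{itemize}
In both cases $\omega\le\omega/2+2(\zeta+\delta)$. Therefore $\mu\le4(\zeta+\delta)$.

Finally, fix a labeling. The coefficient of $x^i$ in $q_{ab}^{1,1}$, multiplied by $s^i$, is at most $s^i\sum_{k:\,k_{ab}=i}\osc(\gamma_k)$ in absolute value. The indices outside $B$ contribute at most $\zeta$. Indices in $B$ occur only if $i\le L$, and they contribute at most
\[
s^L\mu\Big(\sum_{j\ge0}32^{-j^2}\Big)^2\le5s^L(\zeta+\delta).
\]
So $\|q_{ab}^{1,1}\|\le6s^L(\zeta+\delta)$, and~\eqref{eq: tail} completes the proof.
\end{proof}

With $m$ alternatives, we can gain this factor $m-2$ times. We keep two contenders, bring in the other alternatives one at a time, and eliminate one of the three in each round. Let $\mathbf 1$ be the margin vector with $y[a_i,a_j]=1$ for all $i<j$.

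\begin{proposition}\label{prop: amplify}
Let $m\ge3$, and let $(Q_a)$ be a $\delta$-Condorcet family such that $|Q_a(y)-Q_b(y)|\le2$ for all $a,b$ and all integer $y$ with $\|y\|_\infty\le R$. Then
\[
|Q_{a_1}(\mathbf 1)-Q_{a_2}(\mathbf 1)|\le8s^{-L(m-2)}+96s^L\delta.
\]
\end{proposition}

\begin{proof}
For $2\le t\le m$, let $A_t=\{a_1,\ldots,a_t\}$. A {\em $t$-state} consists of two distinct alternatives $a,b\in A_t$ and an assignment $y$ of integer margins in $[-R,R]$ to all pairs except $\{a,b\}$, such that
\begin{enumerate}
\item[(i)] $y[a_i,a_j]=1$ whenever $i<j$ and $j>t$, and
\item[(ii)] $y[a,z]>0$ and $y[b,z]>0$ for all $z\in A_t\setminus\{a,b\}$.
\end{enumerate}
Given such an assignment, $Q_a-Q_b$ is a polynomial in the remaining margin $x=y[a,b]$. We call its norm the {\em value} of the assignment. Let $F_t$ be the largest value of a $t$-state. By Lemma~\ref{lem: markov}, $F_m\le4$. We claim that for $2\le t<m$,
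\begin{equation}\label{eq: step}
F_t\le s^{-L}F_{t+1}+24s^L\delta.
\end{equation}

Fix a $t$-state $(a,b,y)$, and let $c=a_{t+1}$. Obtain $y^u$ from $y$ by setting the margin of $c$ over every $z\in A_t\setminus\{a,b\}$ to $u$. By (i), $y=y^{-1}$. Under $y^u$, each coefficient of $Q_a-Q_b$ as a polynomial in $x$ is a polynomial in $u$ of degree at most $d$. Apply Lemma~\ref{lem: markov} to each of these coefficients. It shows that the value of $y$ is at most $4$ times the largest value of $y^u$ over $u\in[R]$.

Now fix $u\in[R]$. Under $y^u$, each of $a,b,c$ beats every alternative outside $\{a,b,c\}$. So if we let the three margins among $a,b,c$ vary and keep all the others fixed, then $(Q_a,Q_b,Q_c)$ becomes a $\delta$-Condorcet family on three alternatives. Whenever one of the three loses to the other two by margins in $[R]$, those two and the resulting assignment form a $(t+1)$-state. Thus the hypothesis of Lemma~\ref{lem: triangle} holds with $F=F_{t+1}$. By (i), $y^u[a,c]=y^u[b,c]=1$, so the value of $y^u$ is at most $96s^{-L-2}F_{t+1}+6s^L\delta$. Since $4\cdot96\le s^2$, this proves~\eqref{eq: step}.

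Iterating~\eqref{eq: step} gives $F_2\le4s^{-L(m-2)}+48s^L\delta$. The pair $a_1,a_2$, with the other margins taken from $\mathbf 1$, is a $2$-state. Evaluating its polynomial at $x=1$ gives an absolute value of at most $F_2\sum_{k\ge0}s^{-k}\le2F_2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm: main}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $3\le m\le n^{1/30}$, and $0<\epsilon\le\frac14\ln n$. If an $\epsilon$-LDP rule $r$ is $\alpha$-p-Condorcet with $\alpha\ge1$, then there is a profile $P$ with $\CW(P)=a_1$ and
\[
r_{a_1}(P)-r_{a_2}(P)\le\exp(-c_0m\ln^2n).
\]
Moreover, $\alpha\le1+\exp(-c_0m\ln^2n)$.
\end{theorem}

\begin{proof}
Let $\lambda=\log_2n$, $L=\lfloor\lambda/600\rfloor$, and $d=\lceil m^2\lambda^2\rceil$. Define $s$ and $R$ as above, and put $\delta=2n^M2^{-d}$. The estimates below hold for large $n$, uniformly in $m$ and $\epsilon$.

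Since $s^3\le n^{1/20}$ and $m^4\le n^{2/15}$, we have $R=O(\lambda^4n^{11/60})$. On the other hand, $h\ge n/(4m^2)$ and $\rho\ge\sqrt h\,n^{-1/4}\ge n^{13/60}/2$. So $R\le\min\{h,\rho\}/2$, and Lemma~\ref{lem: approx} gives polynomials $Q_a$ of degree at most $d$ that are within $\delta/2$ of $p_a$ at all integer $y$ with $\|y\|_\infty\le R$. Also,
\[
\delta\le2^{1+m^2\lambda/2-m^2\lambda^2}\le2^{-10L^2m}=s^{-Lm}.
\]

The rule $r$ is p-Condorcet, so by~\eqref{eq: cw} the $Q_a$ form a $\delta$-Condorcet family. Their differences are at most $1+\delta\le2$ at these points, because the $p_a$ are probabilities. Proposition~\ref{prop: amplify} now gives
\[
p_{a_1}(\mathbf 1)-p_{a_2}(\mathbf 1)\le8s^{-L(m-2)}+97s^L\delta\le9s^{-L(m-2)}=:\Delta.
\]
The left side is an average over $\mathcal P(\mathbf 1)$. Hence some $P\in\mathcal P(\mathbf 1)$ has $r_{a_1}(P)-r_{a_2}(P)\le\Delta$, and $\CW(P)=a_1$ by~\eqref{eq: cw}.

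At this profile, $r_{a_1}(P)\ge1/m$ and $r_{a_2}(P)\le r_{a_1}(P)/\alpha$. So $1-1/\alpha\le m\Delta\le1/2$, which gives $\alpha-1\le2m\Delta$. Finally, $m-2\ge m/3$ and $L\ge\lambda/1200$, so
\[
2m\Delta=18m\cdot2^{-10L^2(m-2)}\le\exp(-c_0m\ln^2n)
\]
for a suitable absolute constant $c_0>0$.
\end{proof}

Theorems~\ref{thm: rule} and~\ref{thm: main} together give the tradeoff.

\begin{corollary}
For large $n$, $3\le m\le n^{1/30}$, and $1/n\le\epsilon\le\frac14\ln n$,
\[
\exp\big(-O(m\log m\log^2n)\big)\le\alpha^*(m,n,\epsilon)-1\le\exp\big(-\Omega(m\log^2n)\big),
\]
with absolute implied constants. In particular, $\alpha^*(m,n,\epsilon)=1+n^{-\Theta(\log n)}$ for every fixed $m\ge3$ and $\epsilon>0$.
\end{corollary}

\section{Conclusion and Future Work}

For a fixed privacy budget and a fixed number $m\ge3$ of alternatives, removing the trusted curator lowers the best level of p-Condorcet from $\erm^\epsilon$ to $1+n^{-\Theta(\log n)}$. The axiom can still be satisfied strictly, but the guaranteed lead is smaller than every inverse polynomial in the number of voters. Interaction does not change this rate.

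Several questions remain. Our exponents differ by a factor $O(\log m)$, and we have not optimized the constants, so Theorem~\ref{thm: main} is informative only for very large $n$. The impossibility concerns pure, information-theoretic LDP. It does not cover cryptographic protocols or the shuffle model, and it would be interesting to know the optimal $\alpha$ in the latter. We also do not know whether a locally private rule with $\alpha>1$ can satisfy the monotonicity and participation axioms considered in~\cite{LLXCW}.

\end{document}
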